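# Fast, Differentiable and Always Sparse Top-k: Optimal Operators from a Difference of Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander et al. (2023) relax the top-$k$ operator by convex regularization and obtain sparse outputs in $O(n\log n)$ time. This sparsity depends on the input: when the scores are close, all $n$ outputs are non-zero. We show that every relaxation given by the gradient of a convex function has this defect, and we remove it. For any budget $k\le s<n$ and any order $r$, we construct top-$k$ mask and top-$k$ in magnitude operators that have at most $s$ non-zeros on *every* input, are $r$ times continuously differentiable everywhere, and are evaluated and differentiated in $O(n)$ time. They coincide with the hard operator outside a margin $\gamma$, up to an arbitrarily small tolerance. Their Lipschitz constant is at most
$$\frac1\gamma\sqrt{\frac{s+1}{s+1-k}},$$
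and a topological argument shows that this value is optimal, including the numerical factor. In particular, a guaranteed budget of $2k$ non-zeros costs less than a factor $\sqrt2$ in stability, whatever $n$ and $k$.

## 1. Introduction

Routing tokens to experts and pruning weights both amount to keeping $k$ of $n$ scores. The selection is useful because the discarded entries need not be stored or processed. It is also discontinuous, which has motivated many differentiable substitutes. Those of Sander et al. (2023) can return exact zeros, and cover both the top-$k$ mask and the top-$k$ in magnitude.

However, they come with no bound on the number of non-zeros, and an expert of fixed capacity needs such a bound on every input. The same is true of the more recent relaxations in Table 1. The usual workaround applies the hard operator in the forward pass and differentiates another function in the backward pass.

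In this work, we build smooth operators with a guaranteed budget, and we determine the exact cost of the guarantee. Our contributions are as follows.

- After discussing prior work (§2) and background (§3), we show in §4 that no convex regularizer gives a differentiable operator with a budget $s<n$ (Proposition 1).
- We bound the selection threshold from below by a difference of two convex functions. This gives $C^r$ operators with at most $s$ non-zeros, for any $s\ge k$, including $s=k$ (Theorem 1).
- We prove that their Lipschitz constant is optimal among all maps with the same budget and margin, with no assumption of symmetry, smoothness or efficiency (Theorem 2).
- In §5, we give a deterministic $O(n)$ algorithm and a closed form for the Jacobian.

| Operator | Non-zeros, worst case | Regularity | Time |
|---|---|---|---|
| Hard top-$k$ | $k$ | discontinuous | $O(n)$ |
| Sander et al. (2023) | $n$ | continuous, can have kinks (§3) | $O(n\log n)$ |
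| Vivier-Ardisson et al. (2026) | $n$ | depends on the regularizer | $O(nk)$ |
| Antczak et al. (2026) | $n$ | differentiable | expected $O(n)$, under assumptions |
| **This paper** | **any prescribed $s\ge k$** | **$C^r$, optimal Lipschitz constant** | **worst-case $O(n)$** |

*Table 1. Guarantees of top-$k$ operators.*

## 2. Related work

**Convex relaxations.** The closest work is that of Sander et al. (2023). They extend the regularized linear programs of Blondel et al. (2020) to $p$-norms and to selection in magnitude, and solve them by isotonic optimization. Our construction starts from their $p=2$ operators. Paulus et al. (2026) collect and extend relaxations of this kind. Vivier-Ardisson et al. (2026) smooth a dynamic program and characterize the regularizers that can produce hard selections. Their operators, those of Sander et al., and perturbed maximizers (Berthet et al., 2020) are all gradients of convex functions, so Proposition 1 applies to them.

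**Fast threshold operators.** Amos et al. (2019) and Struski et al. (2025) shift a sigmoid until the outputs sum to $k$. Antczak et al. (2026) find this shift in expected linear time. Zhu et al. (2025) reach linear time by giving up the constraint on the sum. All these outputs are dense. The gate of Hazimeh et al. (2021) is differentiable, but its cardinality bound is guaranteed only once its encoding variables have become binary.

**Continuous thresholding at fixed sparsity.** Soft thresholding at the $(s+1)$-th largest magnitude is a classical continuous map with $s$-sparse values. It has kinks, it shrinks even the largest entries, and its Lipschitz constant is $\sqrt{s+1}$. Liu and Barber (2020) study such maps through their relative concavity, a criterion under which continuous maps do poorly. Continuous $s$-term approximation and its topological lower bounds belong to the theory of nonlinear widths (Stesin, 1975; DeVore et al., 1989; Dũng et al., 2016, §9.10). Our bounds on the approximation error follow that tradition. To our knowledge, the optimal Lipschitz constant was not known, nor that a smooth operator attains it.

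**Borrowed tools.** We use the variational formula for the sum of the largest entries (Ogryczak and Tamir, 2003) and the smoothing of $\max(u,0)$ by convolution (Chen and Mangasarian, 1996). Gotoh et al. (2018) express cardinality constraints in optimization as differences of such sums. Our algorithm uses the median search of Brucker (1984).

## 3. Background

**Notation.** We write $x_{[i]}$ for the $i$-th largest entry of $x\in\mathbb R^n$, $\|x\|_0$ for its number of non-zeros, and $u_+=\max(u,0)$. Throughout, $1\le k\le s<n$ and
$$N:=s+1,\qquad d:=N-k,\qquad \kappa:=\sqrt{N/d}.$$
A map $T:\mathbb R^n\to\mathbb R^n$ has **budget** $s$ if $\|T(x)\|_0\le s$ for all $x$. Lipschitz constants refer to the Euclidean norm.

**Review of operators.** As in Sander et al. (2023), a function $\phi$ distinguishes two cases. In both, the hard operator returns $\phi'(x_i)$ at the $k$ largest scores $b_i$, and $0$ elsewhere.

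| Case | $\phi(u)$ | Score $b_i$ | Margin | $\theta$ | $\ell(u):=u-\gamma\phi'(u)$ | $t^+:=\ell^{-1}(t)$ |
|---|---|---|---|---|---|---|
| Mask | $u$ | $x_i$ | $\gamma>0$ | $1$ | $u-\gamma$ | $t+\gamma$ |
| Magnitude | $u^2/2$ | $\lvert x_i\rvert$ | $0<\gamma<1$ | $1-\gamma$ | $\theta u$ | $t/\theta$ |

The margin is thus absolute for the mask and relative for magnitudes. In the magnitude case, thresholds $t$ are always positive, and $\sigma_q(x):=(\sum_{j>k}b_{[j]}^q)^{1/q}$ denotes the $\ell_q$ error of the hard operator.

**Definition 1 (Exactness).** Let $\varepsilon\ge0$. A map $T$ is **$(\gamma,\varepsilon)$-exact** if, for all $x$ and $i$,
$$\ell(b_i)\ge b_{[k+1]}+\varepsilon\ \Rightarrow\ T_i(x)=\phi'(x_i),\qquad\quad \ell(b_{[k]})\ge b_i+\varepsilon\ \Rightarrow\ T_i(x)=0.$$

Such a map differs from the hard operator only at scores near the cut. The two agree entirely when $\ell(b_{[k]})\ge b_{[k+1]}+\varepsilon$.

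**Quadratic regularization.** Put $\Delta:=t^+-t>0$ and
$$y_0(u,t):=\frac{(u-t)_+-\theta(u-t^+)_+}{\gamma},\qquad z_0(u,t):=\frac{(u-t)_+-(u-t^+)_+}{\Delta}.$$
Both vanish for $u\le t$. For $u\ge t^+$, they equal $\phi'(u)$ and $1$.

With the regularizer $\frac\lambda2\|\cdot\|_2^2$, the operators of Sander et al. return $y_0(b_i,t)$, where $t$ solves $\sum_i z_0(b_i,t)=k$. For the mask, $\gamma=\lambda$. For magnitudes, on inputs with at least $k$ non-zeros, $\gamma=\lambda/(1+\lambda)$ and the identity holds up to signs and a factor $1+\lambda$. With this normalization, both operators are $1/\gamma$-Lipschitz.

**Kinks under $p$-norm regularization.** Sander et al. take $1<p<2$ in order to obtain differentiability. This smooths the transition at the value $0$, but can leave a kink at the value $1$. Consider the mask with regularizer $\frac\lambda p\|\cdot\|_p^p$, $n=3$, $k=2$ and $x=(u,0,0)$, $u\ge0$. By symmetry, the output is $(\eta,1-\frac\eta2,1-\frac\eta2)$. Let
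$$h(\eta):=\lambda\big(\eta^{p-1}-(1-\eta/2)^{p-1}\big).$$
Optimality gives $\eta=h^{-1}(u)$ for $u\le h(1)$, and $\eta=1$ afterwards. Since $0<h'(1)<\infty$, the one-sided derivatives at $u=h(1)$ differ. We therefore smooth both transitions.

## 4. Proposed framework

We first explain why a new construction is needed. We then define our operators and state matching upper and lower bounds.

**The limits of convexity.** Every coordinate of a top-$k$ relaxation must be non-zero on some input. For the gradient of a convex function, this already rules out a budget.

**Proposition 1 (Convex relaxations have no budget).** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable. If no coordinate of $\nabla f$ vanishes identically, then $\|\nabla f(x)\|_0=n$ for some $x$.*

The proof is in Appendix A.1.

**Introducing smoothing.** Fix an integer $r\ge1$ and a tolerance $\varepsilon>0$, and set
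$$\delta:=\frac{\min(\gamma,1)\,\varepsilon}{16N}\le\frac{\varepsilon}{32}.$$
Let $W$ be a random variable with density proportional to $(\delta^2-w^2)_+^r$ and distribution function $H$. Let $\rho(u):=\mathbb E(u+W)_+$. Then $\rho'=H$, and $\rho$ is a piecewise polynomial of degree $2r+2$ and class $C^{r+1}$. It vanishes for $u\le-\delta$ and satisfies $\rho(u)=u+\rho(-u)$. Define
$$
\begin{aligned}
y(u,t)&:=\mathbb E\,y_0(u+W,t)=\big(\rho(u-t)-\theta\rho(u-t^+)\big)/\gamma,\\
z(u,t)&:=\mathbb E\,z_0(u+W,t)=\big(\rho(u-t)-\rho(u-t^+)\big)/\Delta.
\end{aligned}\tag{1}
$$
We also smooth the scores. For the mask, $a_i:=x_i$. For magnitudes, $a_i:=\rho(x_i)+\rho(-x_i)$. This is a positive, nondecreasing, $1$-Lipschitz function of $|x_i|$. It equals $|x_i|$ if $|x_i|\ge\delta$, and lies in $[|x_i|,\delta]$ otherwise.

**Introducing a floor.** To meet the budget, the threshold must stay above $a_{[N]}$. Using $a_{[N]}$ itself lets one input move $s$ outputs at full speed. We use instead the average
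$$\mu(a):=\frac1d\sum_{j=k+1}^{N}a_{[j]}\ \in\ [a_{[N]},a_{[k+1]}],$$
which spreads this dependence over $d$ inputs. The sum is a difference of two convex functions, which we smooth separately:
$$F_j(a):=\min_{t\in\mathbb R}\Big\{jt+\sum_{i=1}^n\rho(a_i-t)\Big\},\qquad \tau(a):=\frac{F_N(a)-F_k(a)}{d}.\tag{2}$$

**Proposition 2 (Smoothed average).** *The function $\tau$ is $C^{r+1}$ and $|\tau-\mu|\le\delta$. Its gradient $v:=\nabla\tau(a)$ satisfies $v_i=0$ whenever $a_i\ge a_{[k+1]}+2\delta$. Moreover, for all $h\in\mathbb R^n$,*
$$\sum_{i:\ a_i\ge a_{[N]}+2\delta}\big(h_i-\langle v,h\rangle\big)^2\le\kappa^2\|h\|_2^2.\tag{3}$$

The proof is in Appendix A.3. The constant in (3) does not depend on $\delta$, which is why smoothing will cost nothing in stability.

**Always sparse top-k operators.** Set $t_0(a):=\tau(a)+\varepsilon/2$. We add to the threshold equation a fictitious item of weight $k$, placed just above $t_0$:
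$$E(a,t):=\sum_{i=1}^n z(a_i,t)+kH\big(t_0(a)+\delta-t\big)=k,\qquad t\ge t_0(a).\tag{4}$$
The new term equals $k$ at $t=t_0$ and vanishes for $t\ge t_0+2\delta$. Since $E(a,t)=0$ for large $t$, a solution exists. Given any solution $t$, we set $Y_i(a):=y(a_i,t)$ and
$$T(x):=Y(a)\quad\text{(mask)},\qquad T(x):=\operatorname{sign}(x)\circ Y(a)\quad\text{(magnitude)},$$
where $\circ$ is the entrywise product.

**Theorem 1 (Differentiable and always sparse top-k).** *In both cases, $T(x)$ does not depend on the choice of solution of (4), and $T$ commutes with permutations. It has the following properties.*

1. ***Sparsity.*** *$T_i(x)=0$ whenever $b_i\le b_{[s+1]}$. In particular, $T$ has budget $s$.*
2. ***Smoothness.*** *$T$ is $C^r$ on all of $\mathbb R^n$.*
3. ***Exactness.*** *$T$ is $(\gamma,\varepsilon)$-exact.*
4. ***Stability.*** *$T$ is $(\kappa/\gamma)$-Lipschitz.*
5. ***Accuracy.*** *The mask has entries in $[0,1]$. Their sum is at most $k$, and equals $k$ when $x_{[k]}\ge\mu(x)+\gamma+\varepsilon$. The magnitude operator satisfies, for all $x$ and all $1\le q<\infty$,*
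$$\|x-T(x)\|_q\le(N/d)^{1/q}\,\sigma_q(x)+s^{1/q}\varepsilon.$$

The proof occupies Appendices A.4 to A.7.

**Optimality.** The next result applies to every continuous map with the same budget, however it is defined or computed.

**Theorem 2 (Matching lower bounds).** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous with budget $s$, and let $\varepsilon\ge0$.*

1. *If $T$ is $(\gamma,\varepsilon)$-exact for magnitudes and $L$-Lipschitz, then $L\ge\kappa/\gamma$.*
2. *If $T$ is $(\gamma,\varepsilon)$-exact for the mask, then $T(x)$ has no positive entry for some $x$. If $T$ is also $L$-Lipschitz, then $L\ge\kappa/(\gamma+\varepsilon)$.*
3. *If $C,C'\ge0$ and $\|x-T(x)\|_q\le C\sigma_q(x)+C'$ for all $x$, then $C\ge(N/d)^{1/q}$.*

The proof is in Appendix A.8. For magnitudes and any $\varepsilon>0$, the least possible Lipschitz constant is therefore exactly $\kappa/\gamma$. One smooth operator attains it, together with the best error factor in every $\ell_q$. For the mask, the two bounds differ by the factor $1+\varepsilon/\gamma$, and $\varepsilon$ can be taken as small as desired.

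## 5. Algorithms

We count arithmetic operations and comparisons on real numbers, with $r$ fixed.

**Reduction to three scalar equations.** The minimum in (2) is attained at any solution of $\sum_iH(a_i-t)=j$. This leads to the following procedure, which does not sort.

**Algorithm 1 (Forward pass).**

1. Compute the smoothed scores $a$.
2. For $j\in\{k,N\}$, solve $\sum_iH(a_i-t)=j$. Record $F_j(a)$ and $m^j:=(H(a_i-t))_{i=1}^n$.
3. Set $t_0=(F_N-F_k)/d+\varepsilon/2$ and $v=(m^N-m^k)/d$.
4. Solve (4) and return $y(a_i,t)$, with signs restored in the magnitude case.

**Proposition 3 (Linear time).** *Algorithm 1 can be carried out deterministically with $O(n)$ operations, plus three root computations for univariate polynomials of degree at most $2r+2$. The implied constant depends only on $r$.*

The proof is in Appendix A.9.

**Example.** For $r=1$ and $|u|\le\delta$, we have $H(u)=\frac12+\frac{3u}{4\delta}-\frac{u^3}{4\delta^3}$. The three polynomials have degree at most four and can be solved by radicals.

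**Differentiation.** At a solution $t$ of (4), write $z_i:=z(a_i,t)$ and
$$\beta_i:=H(a_i-t^+),\qquad c_i:=H(a_i-t)-\beta_i,\qquad \pi:=kH'(t_0+\delta-t),$$
$$D:=\pi+\frac1\Delta\sum_{i=1}^n\Big(c_i+\big(\tfrac1\theta-1\big)(z_i-\beta_i)\Big).\tag{5}$$

**Proposition 4 (Jacobian).** *Let $\omega:=(c/\Delta+\pi v)/D$ if $D>0$, and $\omega:=0$ otherwise. Then*
$$\partial Y(a)=\frac1\gamma\Big(\operatorname{diag}\big(c+(1-\theta)\beta\big)-c\,\omega^\top\Big).$$
*For the mask, $\partial T=\partial Y$. For magnitudes, $\partial T(x)=\operatorname{diag}(\operatorname{sign}x_i)\,\partial Y(a)\operatorname{diag}(2H(x_i)-1)$.*

The proof is in Appendix A.4. The Jacobian is diagonal plus rank one, so products with it and with its transpose take $O(n)$ time and memory.

## 6. Discussion

**Choice of the budget.** We have $\kappa^2=1+k/(s+1-k)$. The strict budget $s=k$ multiplies the constant $1/\gamma$ of quadratic regularization by $\sqrt{k+1}$. A budget $s\ge(1+\eta)k$ multiplies it by at most $\sqrt{1+1/\eta}$.

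**What must be given up.** By Theorem 2, a continuous, exact, nonnegative mask with a budget vanishes on some input. Its entries therefore cannot always sum to $k$. The tolerance is also necessary for magnitudes. With $\varepsilon=0$, an exact map fixes the coordinate axes. If it were $C^1$, its Jacobian at $0$ would be the identity, and its range would contain an open set, contradicting the budget.

**General weights.** Sander et al. also consider the operator that multiplies $\phi'(x_i)$ by a weight $w_j$ when $b_i$ has rank $j$. Suppose $w_1\ge\dots\ge w_k>0=w_{k+1}=\dots=w_n$. Let $T^{(j)}$ be our top-$j$ operator with budget $s$. By Theorem 1, the relaxation $\sum_{j\le k}(w_j-w_{j+1})T^{(j)}$ is $C^r$ and $(w_1\kappa/\gamma)$-Lipschitz. It has budget $s$, because all terms are supported on $\{i:b_i>b_{[s+1]}\}$. It costs $O(n)$ per distinct weight. We do not claim optimality for general $w$.

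**Limitations.** Our operators are not gradients of convex functions, so they do not come with a Fenchel–Young loss. Their higher derivatives are not bounded uniformly as $\varepsilon\to0$. The results here are theoretical, and we have not evaluated the operators in training.

## 7. Conclusion

We constructed top-$k$ operators that are smooth to any prescribed order, respect a sparsity budget on every input, and run in linear time. Convex regularization cannot provide such a budget, but a floor given by a difference of convex functions does. The cost in stability is a factor $\sqrt{(s+1)/(s+1-k)}$, and no construction can lower it.

## A. Proofs

### A.1. Convex relaxations – Proof of Proposition 1

Let $\mathcal C$ be the domain of the conjugate $f^*$, a convex set. A proper convex function has subgradients on the relative interior of its domain, and $x\in\partial f^*(y)$ if and only if $y=\nabla f(x)$ (Rockafellar, 1970, Theorems 23.4 and 23.5). Hence
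$$\operatorname{ri}\mathcal C\subseteq\nabla f(\mathbb R^n)\subseteq\mathcal C.$$
By assumption, no coordinate hyperplane contains the affine hull of $\mathcal C$. These $n$ hyperplanes therefore cannot cover its nonempty open subset $\operatorname{ri}\mathcal C$. ∎

### A.2. A degenerate implicit function lemma

The thresholds above need not be unique or smooth functions of the input. The next lemma shows that the outputs are smooth nonetheless.

Let $U\subseteq\mathbb R^n$ be open, let $I$ be an open interval, and let $E\in C^r(U\times I)$ satisfy $D:=-\partial_tE\ge0$. Call $h\in C^r(U\times I)$ **controlled** if, on each compact set, there is a constant $C$ such that
$$|\partial^\alpha h|\le C\,D^{(r+1-|\alpha|)/r}\qquad\text{for }1\le|\alpha|\le r.$$

**Lemma 1.** *Let $\Gamma$ be a subset of a level set of $E$, and let $g\in C^r(U\times I)$. Assume that:*

- *each fiber $\{t:(a,t)\in\Gamma\}$ is a nonempty interval, and $\Gamma\cap(K\times I)$ is compact for compact $K\subseteq U$;*
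- *near each of its points where $D>0$, $\Gamma$ coincides with the level set;*
- *$E$ and $g$ are controlled, and $g\in\{0,1\}$ wherever $D=0$.*

*Then $G(a):=g(a,t)$, for $(a,t)\in\Gamma$, is well defined and $C^r$. Its gradient vanishes where $D=0$.*

*Proof.* On a fiber with more than one point we have $D=0$, hence $\partial_tg=0$. So $G$ and $\Lambda(a):=D(a,t)^{1/r}$ are well defined. Both are continuous, by the compactness assumption. Let $Z:=\{\Lambda=0\}$. On $U\setminus Z$, the implicit function theorem shows that $t(a)$ and $G$ are $C^r$.

We claim that on $K\setminus Z$, for compact $K$ and $1\le|\alpha|\le r$,
$$\partial^\alpha t=O(\Lambda^{1-|\alpha|}),\qquad\partial^\alpha G=O(\Lambda^{r+1-|\alpha|}).\tag{6}$$
By the chain rule, $\partial^\alpha[h(a,t(a))]$ is a finite sum of terms
$$(\partial_a^{\alpha_0}\partial_t^lh)\prod_{i=1}^l\partial^{\alpha_i}t,\qquad\alpha_0+\dots+\alpha_l=\alpha,\quad\alpha_1,\dots,\alpha_l\ne0.$$
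Suppose $h$ is controlled and the first estimate in (6) holds for $\alpha_1,\dots,\alpha_l$. Then such a term is
$$O\big(\Lambda^{r+1-|\alpha_0|-l}\,\Lambda^{l-|\alpha|+|\alpha_0|}\big)=O(\Lambda^{r+1-|\alpha|}).$$
For $h=E$, the sum is zero. One of its terms is $-\Lambda^r\partial^\alpha t$, and the others involve only lower derivatives of $t$. The first estimate follows by induction on $|\alpha|$. Taking $h=g$ gives the second.

Let $G_0:=G$. For $1\le|\alpha|\le r$, let $G_\alpha$ be $\partial^\alpha G$ extended by zero on $Z$. By (6), these functions are continuous. Their restrictions to $Z$ are locally constant, since $G\in\{0,1\}$ on $Z$.

Fix $|\alpha|<r$, $a\in Z$, and $a'$ close to $a$. Let $a''$ be the last point of $Z$ on the segment from $a$ to $a'$. Then $G_\alpha(a'')=G_\alpha(a)$. The mean value theorem on the rest of the segment, together with (6), gives $G_\alpha(a')-G_\alpha(a'')=o(\|a'-a\|)$. So $G_\alpha$ has zero gradient at $a$. Hence $\partial_iG_\alpha=G_{\alpha+e_i}$ on all of $U$, and $G$ is $C^r$. ∎

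We will verify control using the inequality
$$|H^{(j)}|\le C\,(H')^{(r+1-j)/r},\qquad1\le j\le r.\tag{7}$$
It holds because $H^{(j)}$ vanishes outside $[-\delta,\delta]$, and is a polynomial multiple of $(\delta^2-u^2)^{r+1-j}$ inside. By (7) and the chain rule, $H\circ\chi$ is controlled whenever $\chi$ is $C^r$ and $H'\circ\chi\le D$. Here we use that $D$ is bounded on compact sets, so higher powers of $D$ are dominated by lower ones.

### A.3. Smoothed average – Proof of Proposition 2

**Regularity.** Let $Q(a,t):=\sum_iH(a_i-t)$, which is nonincreasing in $t$. The minimizers in (2) are the solutions of $Q=j$. For $1\le j<n$, they form a nonempty closed interval inside $[a_{[n]}-\delta,a_{[1]}+\delta]$.

Apply Lemma 1 to the whole level set $\{Q=j\}$, with $g=H(a_i-t)$. It shows that $m^j(a):=(H(a_i-t))_i$ is well defined and $C^r$. The objective in (2) is jointly convex, with gradient $(m^j,0)$ at a minimizer. So $m^j$ is a continuous selection of subgradients of $F_j$, which implies $\nabla F_j=m^j$. For $j=n$, we have directly $F_n=\sum_ia_i$ and $m^n=\mathbf 1$.

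Thus $\tau$ is $C^{r+1}$ and $v=(m^N-m^k)/d$. Monotonicity of $Q$ gives $m^k\le m^N$. Writing $m:=m^N$, we obtain
$$0\le v_i\le m_i/d,\qquad m_i\le1,\qquad\textstyle\sum_iv_i=1,\qquad\sum_im_i=N.\tag{8}$$

**Localization.** For $2\le j\le n$, we have $Q(a,a_{[j]}-\delta)\ge j$ and $Q(a,a_{[j]}+\delta)\le j-1$. So there are $t',t''$ within $\delta$ of $a_{[j]}$ with $Q(a,t')=j$ and $Q(a,t'')=j-1$. Using each as a test point in the other minimization gives
$$t'\le F_j-F_{j-1}\le t''.$$
Summing over $j=k+1,\dots,N$ gives $|\tau-\mu|\le\delta$.

Moreover, $a_i\ge a_{[j]}+2\delta$ implies $m_i^j=m_i^{j-1}=1$. For $j=k+1$, this gives $m_i^k=1$, hence $m_i^N=1$ and $v_i=0$. For $j=N$, it gives $m_i=1$ for every index in the sum (3).

**The inequality.** It now suffices to show
$$\sum_im_i(h_i-\langle v,h\rangle)^2\le\frac Nd\sum_im_ih_i^2.$$
Subtracting from $h$ its $m$-weighted mean leaves the left side unchanged and does not increase the right side. We may thus assume $\langle m,h\rangle=0$. The left side then equals $\sum_im_ih_i^2+N\langle v,h\rangle^2$. By Cauchy–Schwarz and (8),
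$$\langle v,h\rangle^2=\Big\langle v-\frac mN,h\Big\rangle^2\le\Big(\sum_{i:\,m_i>0}\frac{v_i^2}{m_i}-\frac1N\Big)\sum_im_ih_i^2\le\Big(\frac1d-\frac1N\Big)\sum_im_ih_i^2.$$
Substituting proves (3). ∎

### A.4. Sparsity and differentiation – Proof of Theorem 1 (1, 2) and Proposition 4

**Scalar identities.** By (1),
$$y=z=0\ \text{ if }u\le t-\delta,\qquad y=\phi'(u),\ z=1\ \text{ if }u\ge t^++\delta.\tag{9}$$
Let $\beta:=H(u-t^+)$ and $c:=H(u-t)-\beta\ge0$. Then $c>0$ exactly when $t-\delta<u<t^++\delta$. Since $dt^+/dt=1/\theta$,
$$\gamma\,\partial_uy=c+(1-\theta)\beta,\quad\gamma\,\partial_ty=-c,\quad\Delta\,\partial_uz=c,\quad-\Delta\,\partial_tz=c+\big(\tfrac1\theta-1\big)(z-\beta).\tag{10}$$
Also $z\ge\mathbb P(u+W\ge t^+)=\beta$. The quantity $D$ in (5) therefore equals $-\partial_tE$, and
$$D\ge\pi+\frac1\Delta\sum_ic_i\ge0.\tag{11}$$

**Sparsity.** By Proposition 2, every solution of (4) satisfies
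$$t\ge a_{[N]}+\varepsilon/2-\delta\ge a_{[N]}+3\delta.\tag{12}$$
If $b_i\le b_{[N]}$, then $a_i\le a_{[N]}$, and (9) gives $Y_i=0$.

**Control.** Take $U=\mathbb R^n$ and $I=\mathbb R$ for the mask, and $U=(0,\infty)^n$ and $I=(0,\infty)$ for magnitudes. Let $g(u,t):=y(u,t)/\phi'(u)$. We claim that the derivatives of $z$ and $g$ of order $j\in\{1,\dots,r\}$ are locally $O(c^{(r+1-j)/r})$. This is clear near a point with $c>0$.

Near a point with $u\le t-\delta$, we have
$$z=\frac{\rho(u-t)}\Delta,\qquad g=\frac{\rho(u-t)}{\gamma\phi'(u)},\qquad c=H(u-t).$$
Put $\xi:=(u-t+\delta)_+$. Then $c$ is comparable to $\xi^{r+1}$, and the derivatives of order $j$ are $O(\xi^{r+2-j})$. The claim follows from the inequality $r+2-j\ge(r+1)(r+1-j)/r$, valid for $j\ge1$.

Near a point with $u\ge t^++\delta$, the same argument applies to
$$1-z=\frac{\rho(t^+-u)}\Delta,\qquad1-g=\frac{\theta\rho(t^+-u)}{\gamma\phi'(u)},\qquad c=H(t^+-u).$$

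By (11), the functions $z(a_i,t)$ and $g(a_i,t)$ are controlled. So is the last term of $E$, by (7) and the regularity of $\tau$. Hence $E$ is controlled. Where $D=0$, all $c_i$ vanish, so $g(a_i,t)=\beta_i\in\{0,1\}$.

**Smoothness.** Let $\Gamma$ be the set of solutions $(a,t)$ of (4). It is closed, and its fibers are nonempty intervals inside $[t_0,\max(a_{[1]}+\delta,t_0+2\delta)]$. If $t=t_0$ is a solution, then all $z_i$ vanish, so $c=\beta=0$, $\pi=0$ and $D=0$. The constraint $t\ge t_0$ is thus strict wherever $D>0$.

All the assumptions of Lemma 1 hold. So $Y_i(a)=\phi'(a_i)g(a_i,t)$ is well defined and $C^r$. It commutes with permutations because (2) and (4) are symmetric. For magnitudes, (9) and (12) show that $T_i$ vanishes when $|x_i|\le2\delta$, so the factor $\operatorname{sign}(x_i)$ creates no singularity.

**Jacobian.** Where $D>0$, implicit differentiation gives $\nabla t=\nabla_aE/D=\omega$, and (10) gives the formula. Where $D=0$, Lemma 1 gives $\partial Y=\operatorname{diag}(\phi''\beta)$. This is the same formula, because $c=0$ and $\phi''=(1-\theta)/\gamma$. Finally, for magnitudes, $da_i/dx_i=2H(x_i)-1$. ∎

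### A.5. Exactness – Proof of Theorem 1 (3)

We use three facts: $b_i\le a_i\le b_i+\delta$, the function $\ell$ is increasing, and $(\ell(u)-\delta)^+=u-\delta/\theta\le u-\delta$.

**Selected entries.** Suppose $\ell(b_i)\ge b_{[k+1]}+\varepsilon$, and put $t_1:=\ell(a_i)-\delta$. Since $t_0\le a_{[k+1]}+\delta+\varepsilon/2$,
$$t_1\ge a_{[k+1]}+\varepsilon-2\delta\ge\max\big(a_{[k+1]}+\delta,\ t_0+2\delta\big).$$
At $t_1$, the last term of $E$ vanishes and at most $k$ of the other terms are non-zero. Thus $E(a,t_1)\le k\le E(a,t_0)$, and (4) has a solution $t\le t_1$. For this solution $a_i\ge t^++\delta$, so $Y_i=\phi'(a_i)$ by (9). For magnitudes, $b_i\ge\varepsilon$ ensures $a_i=|x_i|$. In both cases $T_i(x)=\phi'(x_i)$.

**Discarded entries.** Put $t_2:=\ell(a_{[k]})-\delta$. Equation (4) always has a solution $t\ge t_2$. This is clear if $t_2\le t_0$. Otherwise, the $k$ largest scores have $z=1$ at $t_2$, so $E(a,t_2)\ge k$. Now if $\ell(b_{[k]})\ge b_i+\varepsilon$, then $t_2\ge a_i+\delta$, and $Y_i=0$ by (9). ∎

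### A.6. Stability – Proof of Theorem 1 (4)

The two diagonal factors relating $\partial T$ to $\partial Y$ have operator norm at most $1$. It therefore suffices to prove $\|\gamma\,\partial Y\|\le\kappa$.

Let $M_0:=\operatorname{diag}(c+(1-\theta)\beta)$. Since $c_i+\beta_i\le1$, we have $0\preceq M_0\preceq\mathrm{Id}$. This settles the case $c=0$. Otherwise, (11) shows that
$$\omega=\eta_1\frac c{\sum_ic_i}+\eta_2v,\qquad\eta_1,\eta_2\ge0,\quad\eta_1+\eta_2\le1.$$
So $\gamma\,\partial Y$ is a convex combination of
$$M_0,\qquad M_1:=M_0-\frac{cc^\top}{\sum_ic_i},\qquad M_2:=M_0-cv^\top.$$
Cauchy–Schwarz gives $0\preceq M_1\preceq M_0$, so $\|M_1\|\le1$. It remains to bound $M_2$.

Let $A:=\{i:a_i>t-\delta\}$ and $B:=\{i:(1-\theta)\beta_i>0\}\subseteq A$. The rows of $M_2$ outside $A$ vanish. By (12), every index of $A$ appears in the sum (3).

**The vector $v$ vanishes on $B$.** For the mask, $B$ is empty. For magnitudes, (12) gives $t\ge\varepsilon/4$, so $\Delta\ge\gamma t\ge4N\delta$. Since $z$ is nondecreasing in its first argument and $\sum_iz_i\le k$,
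$$z_0(a_{[k+1]}-\delta,t)\le z(a_{[k+1]},t)\le\frac k{k+1}\le1-\frac1N.$$
Hence $a_{[k+1]}-\delta\le t^+-\Delta/N\le t^+-4\delta$. For $i\in B$ we get $a_i>t^+-\delta\ge a_{[k+1]}+2\delta$, and Proposition 2 gives $v_i=0$.

**The norm of $M_2$.** For $h\in\mathbb R^n$,
$$(M_2h)_i=c_i\big(h_i-\langle v,h\rangle\big)+(1-\theta)\beta_ih_i.$$
The two coefficients are nonnegative, with sum at most $1$. Let $B':=\{i\in B:|h_i|>|h_i-\langle v,h\rangle|\}$. Then $|(M_2h)_i|$ is at most $|h_i|$ on $B'$, and at most $|h_i-\langle v,h\rangle|$ on $A\setminus B'$.

Let $h'$ be $h$ with its entries in $B'$ set to zero. Since $v$ vanishes on $B'$, we have $\langle v,h'\rangle=\langle v,h\rangle$. Applying (3) to $h'$,
$$\|M_2h\|_2^2\le\sum_{i\in B'}h_i^2+\sum_{i\in A\setminus B'}\big(h'_i-\langle v,h'\rangle\big)^2\le\|h-h'\|_2^2+\kappa^2\|h'\|_2^2\le\kappa^2\|h\|_2^2.\qquad∎$$

### A.7. Accuracy – Proof of Theorem 1 (5)

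**Mask.** Here $y=z\in[0,1]$, so (4) bounds the sum by $k$. If $x_{[k]}\ge\mu(x)+\gamma+\varepsilon$, then $t_2\ge t_0+2\delta$, with $t_2$ as in Appendix A.5. At a solution $t\ge t_2$, the last term of $E$ vanishes, and the sum equals $k$.

**Magnitude.** Let $e_i:=|x_i-T_i(x)|$ and $A:=\{i:a_i>t-\delta\}$. Outside $A$, we have $e_i=b_i\le t$. On $A$, (12) gives $a_i=b_i>2\delta$. Inspecting the three linear pieces shows that
$$0\le u-y_0(u,t)\le t\big(1-z_0(u,t)\big)\qquad\text{for }u\ge0.$$
Taking expectations at $u=a_i+W$ gives $e_i=b_i-Y_i\le t(1-z_i)$ on $A$. In particular, $e_i\le\min(b_i,t)$ for every $i$.

*Case $t\le t_0+2\delta$.* Then $t\le\mu(b)+\varepsilon$. Jensen's inequality gives $\mu(b)^q\le\sigma_q(x)^q/d$. We bound $e_i$ by $t$ on the $k$ largest scores, and by $b_i$ elsewhere. By Minkowski's inequality,
$$\|e\|_q\le\big(k\mu(b)^q+\sigma_q(x)^q\big)^{1/q}+k^{1/q}\varepsilon\le(N/d)^{1/q}\sigma_q(x)+k^{1/q}\varepsilon.$$

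*Case $t>t_0+2\delta$.* Then $\sum_{i\in A}z_i=k$. The set $A$ consists of the $J$ largest scores, for some $k\le J\le s$, and
$$\sum_{i\in A}e_i^q\le t^q\sum_{i\in A}(1-z_i)=t^q(J-k)\le\sum_{j=k+1}^J(b_{[j]}+\delta)^q.$$
Adding the terms outside $A$ and using Minkowski's inequality gives $\|e\|_q\le\sigma_q(x)+s^{1/q}\delta$. ∎

### A.8. Lower bounds – Proof of Theorem 2

We use a standard consequence of Brouwer's theorem.

$(\ast)$ *Let $V$ be a Euclidean space, and let $g$ be a continuous map from the ball $\{\|x\|_2\le R\}$ of $V$ to $V\setminus\{0\}$. Then $g(x)$ is a negative multiple of $x$ for some $x$ of norm $R$.*

Indeed, it suffices to take a fixed point of $x\mapsto-Rg(x)/\|g(x)\|_2$.

For parts 1 and 3, identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^n$, and let $\Pi$ be the projection onto it. The map $g(x):=\Pi T(x)-\mathbf 1$ has no zero on $\mathbb R^N$, because $N>s$. For each $R>0$, let $x\in\mathbb R^N$ be the point given by $(\ast)$.

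**Part 3.** The $d$ smallest magnitudes of $x\in\mathbb R^N$ satisfy $\sigma_q(x)\le(d/N)^{1/q}\|x\|_q$. Hence
$$\|x\|_q\le\|x-g(x)\|_q\le C(d/N)^{1/q}\|x\|_q+C'+N^{1/q}.$$
Letting $R\to\infty$ gives $C\ge(N/d)^{1/q}$.

**Part 1.** We move $x$ to a nearby point at which exactness applies. Let $S\subseteq\{1,\dots,N\}$ index $k$ largest magnitudes of $x$. Put $\nu:=b_{[k]}$ and $\chi:=N/(k+\theta d)$, so that
$$\chi-1=\chi\gamma d/N,\qquad1-\theta\chi=\chi\gamma k/N.$$
Define $u\in\mathbb R^N$ to have the signs of $x$ (positive at zero entries) and the magnitudes
$$|u_i|=\max(|x_i|,\chi\nu)\ \text{ on }S,\qquad|u_i|=\min(|x_i|,\theta\chi\nu)\ \text{ outside }S.$$
Write $u_S$ for $u$ with its entries outside $S$ set to zero. Then
$$\|u-x\|_2^2\le\nu^2\big(k(\chi-1)^2+d(1-\theta\chi)^2\big)=\gamma^2\frac dN\,k\chi^2\nu^2\le\frac{\gamma^2}{\kappa^2}\|u_S\|_2^2.$$

Obtain $u'$ from $u$ by increasing the magnitudes on $S$ by $\varepsilon/\theta$. Exactness gives $T(u')=u'_S$. Therefore
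$$\|g(x)-u_S\|_2\le\frac{L\gamma}\kappa\|u_S\|_2+(L+1)\frac{\sqrt k\,\varepsilon}\theta+\sqrt N.$$
On the other hand, $\langle x,u_S\rangle>0$ and $g(x)$ is a negative multiple of $x$. So the left side is at least $\|u_S\|_2$. Since $\|u_S\|_2\ge R\sqrt{k/N}$, letting $R\to\infty$ gives $L\ge\kappa/\gamma$.

**Part 2.** Put $\gamma':=\gamma+\varepsilon$, $R:=2\gamma'\sqrt N$ and $V:=\{u\in\mathbb R^N:\sum_iu_i=0\}$. For $u\in V$ with $\|u\|_2\le R$, let
$$x(u):=(u,-R-\gamma',\dots,-R-\gamma')\in\mathbb R^n.$$
By exactness, the last $n-N$ entries of $T(x(u))$ vanish. Let $m(u)$ be the positive part of the first $N$ entries. By the budget, $m(u)$ has a zero entry.

Suppose that $m$ never vanishes. Then $m(u)$ is never a constant vector, so its orthogonal projection $g(u)$ onto $V$ is non-zero. By $(\ast)$, $g(u)$ is a negative multiple of $u$ for some $u$ of norm $R$. At this point, the entries of $m(u)$ and $u$ are in opposite order. So $m(u)$ is zero at a largest entry of $u$, and positive at a smallest one. However,
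$$(u_{[1]}-u_{[k+1]})+(u_{[k]}-u_{[N]})\ge u_{[1]}-u_{[N]}\ge\|u\|_\infty\ge2\gamma'.$$
One of the two differences on the left is thus at least $\gamma'$. Exactness then forces the value $1$ at a largest entry, or the value $0$ at a smallest one. This is a contradiction. Hence $T(x)\le0$ entrywise for some $x=x(u)$.

Finally, raise the $k$ largest entries of this $u$ by $\gamma'd/N$, and lower its other $d$ entries by $\gamma'k/N$. The resulting point $x'\in\mathbb R^n$ has $x'_{[k]}-x'_{[k+1]}\ge\gamma'$, so $T(x')$ has $k$ entries equal to $1$. Therefore
$$\sqrt k\le\|T(x')-T(x)\|_2\le L\|x'-x\|_2=L\gamma'\sqrt{kd/N},$$
which gives $L\ge\kappa/\gamma'$. ∎

### A.9. Linear time – Proof of Proposition 3

Each of the three equations has the form $P(t)=0$. In step 2, take $P=Q(a,\cdot)-j$ on $[a_{[n]}-\delta,a_{[1]}+\delta]$. In step 4, take $P=\Delta\cdot(E(a,\cdot)-k)$ on $[t_0,\max(a_{[1]}+\delta,t_0+2\delta)]$. In each case, $P$ is continuous, nonnegative at the left endpoint and nonpositive at the right one.

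Since $t^+$ and $\Delta$ are affine in $t$, we can write, in $O(n)$ operations,
$$P(t)=P_0(t)+\sum_{l=1}^{M}P_l(t)\,\mathbf 1\{t\le\xi_l\},\qquad M\le4n+2,$$
where the $P_l$ are polynomials of degree at most $2r+2$.

We maintain an interval $[t_L,t_R]$ with $P(t_L)\ge0\ge P(t_R)$, and repeat the following.

1. Discard the terms with $\xi_l\le t_L$, and merge those with $\xi_l\ge t_R$ into $P_0$. The representation remains valid on $(t_L,t_R)$.
2. If terms remain, find the median $\xi$ of their breakpoints in linear time (Blum et al., 1973).
3. Evaluate $P(\xi)$. Replace $t_L$ by $\xi$ if $P(\xi)\ge0$, and replace $t_R$ by $\xi$ otherwise.

Each round takes time linear in the number of remaining terms and removes at least half of them. The total is $O(n)$. At the end, $P=P_0$ on $[t_L,t_R]$ by continuity, and any root of $P_0$ in this interval solves the equation. The other steps of Algorithm 1 are single passes over the input. ∎
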